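# How short can the intervals be? Optimal inference for one critical signal in Gaussian signal plus noise models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence sets for the strength of a single signal in four Gaussian models: spiked Wigner, spiked covariance, factor, and canonical correlation analysis. The dimensions grow proportionally to $N$, the noise variance is known, the strength ranges over a bounded interval, and its true value is within $O(N^{-1/3})$ of the phase transition. Among valid sets computed from the $k\le N$ largest eigenvalues, the smallest expected length is $k^{-1/12+o(1)}$ as $k\to\infty$. We also identify the second-order term. For bounded $k$, which covers the intervals of Bykhovskaya, Gorin and Sodin, the expected length does not tend to zero. We construct an interval that attains the bound and whose length is $O(N^{-1/3})$ in probability.

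## 1. Introduction

### 1.1. Motivation

Bykhovskaya, Gorin and Sodin (2025), henceforth BGS, construct confidence intervals for signal strength that remain valid across the spectral phase transition. Each interval is computed from one eigenvalue. Near the threshold it can be very long: with probability bounded away from zero it contains every subcritical strength, including the absence of a signal. For instance, their industrial production example reports the interval $[0,2.02]$ when the threshold is $0.92$.

Is this length forced by the problem, or does it come from discarding the other eigenvalues? We answer the question by computing the best possible expected length as a function of the number of eigenvalues used.

### 1.2. Models and results

We work with the four models of BGS, with one signal, Gaussian noise of known variance, and a bounded range of strengths. Suppose that the true strength is within $O(N^{-1/3})$ of the threshold. Among confidence sets of level $1-\alpha$ based on the $k$ largest eigenvalues, the smallest expected length is

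$$
k^{-1/12}\exp\Big((z_\alpha+o(1))\sqrt{\tfrac16\log k}\Big),\qquad k\to\infty, \tag{1.1}
$$

where $z_\alpha$ is the $(1-\alpha)$ quantile of $\mathcal N(0,1)$. The formula is the same in all four models, for every growth rate of $k\le N$.

The BGS intervals correspond to $k=1$, and their expected length stays of order one. The whole spectrum reduces it to $N^{-1/12+o(1)}$. In the Wigner, covariance and factor models no further gain is possible from the eigenvectors, on average over the signal direction.

Our optimal interval has length $O(N^{-1/3})$ in probability as soon as $k\to\infty$, however slowly. Its much larger mean comes from rare samples in which a critical signal resembles noise.

### 1.3. Statistics contributions

For a fixed subcritical signal, Onatski, Moreira and Hallin (2013), Dobriban (2017) and Johnstone and Onatski (2020) show that the full spectrum has detection power that the top eigenvalue lacks. For a fixed supercritical signal in $F$-ratios, Dharmawansa, Johnstone and Onatski (2014) show that the top eigenvalue is asymptotically sufficient.

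Two lines of work at the threshold are closest to ours. Landon (2022) and Johnstone, Klochkov, Onatski and Pavlyshyn (2021) prove a central limit theorem for the critical log-likelihood ratio of the *full* Wigner spectrum. Collins-Woodfin and Le (2025) treat the related bipartite free energy. For the Wigner model with $k=N$, the lower bound in (1.1) can be derived from that central limit theorem and the identity of Pratt (1961) between expected length and false coverage.

Gaudreau Lamarre (2025) shows that the *infinite* limiting edge process determines the number of critical spikes, and asks how many eigenvalues are needed for detection (Question 2.12 there). For zero versus one critical spike, Theorem 4.3 gives the optimal error as a function of $k$.

To our knowledge, the dependence on $k$, the matching intervals, and the treatment of canonical correlations are new.

### 1.4. Mathematical contributions

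The main difficulty is that the likelihood of the top $k$ eigenvalues has no usable formula. We compare the spiked law with the null law tilted by a power of the characteristic polynomial, and prove that the top $k$ eigenvalues cannot see the part of the tilt at scales above $(k/N)^{2/3}$. The upper bound rests on a single rank-one perturbation identity that covers all four null ensembles.

We borrow several techniques. Tilting goes back to Johansson (1998). Our local law adapts the moment method of Bourgade, Mody and Pain (2022) to tilted ensembles. Writing a linear statistic as a divergence plus a small error follows Lambert, Ledoux and Webb (2019). Lemma 7.2 is a one-step form of the reductions of Dumitriu and Edelman (2002) and Killip and Nenciu (2004).

### 1.5. Outline of the paper

Section 2 sets up the models, Section 3 constructs the interval, and Section 4 states the theorems. Section 5 discusses their scope. The proofs occupy Appendices A and B.

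## 2. Four signal plus noise models

Below, $u,v$ are unknown unit vectors and $Z$ has i.i.d. $\mathcal N(0,1)$ entries. Each model produces eigenvalues $\lambda_1\ge\dots\ge\lambda_N$.

* **Spiked Wigner matrix.** These are the eigenvalues of $\theta uu^{\mathsf T}+(Z+Z^{\mathsf T})/\sqrt{2N}$.
* **Spiked covariance model.** These are the eigenvalues of $YY^{\mathsf T}/S$, where the $N\times S$ matrix $Y$ has i.i.d. columns $\mathcal N(0,I+(\theta-1)uu^{\mathsf T})$.
* **Factor model.** These are the eigenvalues of $YY^{\mathsf T}/S$ with $Y=\sqrt{\theta S}\,uv^{\mathsf T}+Z$.
* **Canonical correlation analysis (CCA).** The matrices $\mathbf U$ ($N\times S$) and $\mathbf V$ ($M\times S$) hold $S$ independent samples of a centered jointly Gaussian pair whose only nonzero squared canonical correlation is $\theta$. The $\lambda_i$ are the squared sample canonical correlations.

As in BGS, the ratios of dimensions converge at rate $O(1/N)$ to positive limits. We assume $N\le S$. For CCA we also assume $N\le M$ and $\lim (N+M)/S<1$. Put $\gamma=\sqrt{N/S}$. Table 1 lists the no-signal value $\theta^\circ$, the threshold $\theta^c$, the spectral edges, and four auxiliary quantities.

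| | Wigner | Covariance | Factor | CCA |
|---|---|---|---|---|
| $\theta^\circ$ | $0$ | $1$ | $0$ | $0$ |
| $\theta^c$ | $1$ | $1+\gamma$ | $\gamma$ | $\sqrt{\frac{NM}{(S-N)(S-M)}}$ |
| $\lambda_\pm$ | $\pm2$ | $(1\pm\gamma)^2$ | $(1\pm\gamma)^2$ | $\frac{(\sqrt{M(S-N)}\pm\sqrt{N(S-M)})^2}{S^2}$ |
| $\sigma(x)$ | $1$ | $x$ | $x$ | $x(1-x)$ |
| $\tau(x)$ | $x$ | $\frac{Sx-S+N}{N}$ | $\frac{Sx-S+N}{N}$ | $\frac{(S-2N)x-M+N}{N}$ |
| $\varkappa$ | $1$ | $S/N$ | $S/N$ | $S/N$ |
| $q(\theta)$ | $\theta$ | $\theta$ | $1+\theta$ | $\theta+(1-\theta)\frac MS$ |

*Table 1. Parameters of the four models.*

The semicircle, Marchenko–Pastur and Wachter laws all take the form
$$\mu(dx)=\frac{\varkappa\sqrt{(\lambda_+-x)(x-\lambda_-)}}{2\pi\sigma(x)}\,dx .$$

The strength ranges over $[\theta^\circ,\bar\theta]$, where $\bar\theta>\lim\theta^c$ is fixed, and $\bar\theta<1$ for CCA. The law $\mathbb P_\theta$ of the eigenvalues depends only on $\theta$. We write
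$$\mathbb P_\circ=\mathbb P_{\theta^\circ},\qquad \omega(\theta)=\frac{\theta-\theta^\circ}{\theta^c-\theta^\circ},\qquad \eta=N^{-2/3}.$$
We call $\theta$ **critical** if $\theta=\theta^c+\tilde\theta N^{-1/3}$ for a fixed $\tilde\theta\in\mathbb R$.

Apart from textbook facts, we use one external result.

**Proposition 2.1** (Tracy and Widom (1996); Johnstone (2001, 2008); BGS, Theorem 4.6). *Under $\mathbb P_\circ$, and under $\mathbb P_\theta$ for critical $\theta$, the variable $N^{2/3}(\lambda_1-\lambda_+)$ converges in distribution. In particular, it is tight.*

## 3. Construction of confidence intervals

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Put $\chi_\delta(x)=\chi((x-\lambda_+)/\delta)$. Fix $\delta_0\le 1/4$ such that $\sigma$ is bounded away from zero within distance $4\delta_0$ of $\lambda_+$.

**The first step** is to compute weighted counts of eigenvalues near the edge. For $n\le k$ let
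$$\delta_n=c_0(n/N)^{2/3},\qquad b_n=\frac{\delta_n}{\log n},\qquad f_n(x)=\frac14\log\frac{(x-\lambda_+)^2+b_n^2}{(x-\lambda_+)^2+\eta^2}.$$
The constant $c_0$ is so small that $2\delta_n\le\delta_0$ and $N\mu([\lambda_+-4\delta_n,\lambda_+])\le n/2$. Set
$$T_n=\sum_{i\le n}(\chi_{\delta_n}f_n)(\lambda_i)-N\int\chi_{\delta_n}f_n\,d\mu,\qquad \mathcal A_n=\{\lambda_1\le\lambda_++b_n,\ T_n\le t_n\}.$$
Here $t_n$ is the smallest number such that $\mathbb P_t(\mathcal A_n)\ge1-\alpha$ for all $t$ with $1-\omega(t)\ge(n/N)^{1/3}$. By Proposition 7.5 it is finite for $n\ge n_0$, where $n_0$ is a power of two that does not depend on $N$. We assume $k\ge n_0$.

**The second step** is to test each candidate strength $t$.

* If $N(1-\omega(t))^3\ge n_0$, let $n(t)$ be the largest power of two not exceeding $\min\{k,N(1-\omega(t))^3\}$. Accept $t$ when $\mathcal A_{n(t)}$ occurs.
* Otherwise, accept $t$ when $\lambda_1$ lies between its $\alpha/2$ and $1-\alpha/2$ quantiles under $\mathbb P_t$. This is the bootstrap rule of BGS, Section 3.3.

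**The third step** is to report the convex hull $\widehat{\mathcal I}_k$ of the accepted values. By construction, $\mathbb P_t(t\in\widehat{\mathcal I}_k)\ge1-\alpha$ for every $t\in[\theta^\circ,\bar\theta]$.

## 4. Asymptotics of the optimal length

Write
$$\mathcal L_z(k)=k^{-1/12}\exp\Big(z\sqrt{\tfrac16\log k}\Big).$$
A sequence of jointly measurable, possibly randomized sets $\mathcal I\subset[\theta^\circ,\bar\theta]$ is **valid** if $\liminf_N\mathbb P_t(t\in\mathcal I)\ge1-\alpha$ for each fixed $t$. We denote Lebesgue measure by $|\mathcal I|$.

**Theorem 4.1.** *Consider any model of Section 2. Let $\alpha\in(0,1)$, let $\theta$ be critical, and let $k=k_N\le N$ tend to infinity.*

*(a) If $\mathcal I$ is valid and is computed from $\lambda_1,\dots,\lambda_k$, then $\mathbb E_\theta|\mathcal I|\ge\mathcal L_z(k)$ for each $z<z_\alpha$ and all large $N$.*

*(b) We have $\mathbb E_\theta|\widehat{\mathcal I}_k|\le\mathcal L_z(k)$ for each $z>z_\alpha$ and all large $N$. Moreover, $N^{1/3}|\widehat{\mathcal I}_k|$ is tight under $\mathbb P_\theta$.*

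Part (a) requires only pointwise asymptotic coverage, while the interval in (b) has uniform finite-sample coverage.

**Corollary 4.2.** *Let $\theta$ be critical.*

*(a) If $\mathcal I$ is valid and is computed from a fixed number of the largest eigenvalues, then $\liminf_N\mathbb E_\theta|\mathcal I|>0$.*

*(b) In the Wigner, covariance and factor models, let $\mathcal I$ use the whole data matrix and have coverage at least $1-\alpha$ for all strengths and directions. Then its expected length, averaged over uniformly distributed directions, is at least $\mathcal L_z(N)$ for each $z<z_\alpha$ and all large $N$.*

Both statements rest on the solution of a testing problem.

**Theorem 4.3.** *In the setting of Theorem 4.1, the smallest type II error at $\theta$ among level $\alpha$ tests of $\mathbb P_\circ$ based on $\lambda_1,\dots,\lambda_k$ equals $\mathcal L_{z_\alpha+o(1)}(k)$. The lower bound also holds for tests of asymptotic level $\alpha$.*

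Informally, the top $k$ eigenvalues resolve the scales between $N^{-2/3}$ and $(k/N)^{2/3}$. Together these scales behave like one Gaussian observation of variance $V=\frac16\log k$, whose mean a critical signal shifts by $V$. The type II error in that problem is about $e^{-V/2+z_\alpha\sqrt V}$. On that event the interval must cover a macroscopic range of weak signals.

## 5. Conclusion

At the threshold the BGS intervals can be shortened by a polynomial factor, and (1.1) says by how much. Strong signals pay nothing for this: at a fixed supercritical strength, $\widehat{\mathcal I}_k$ equals the convex hull of the BGS bootstrap set with probability tending to one (Remark 7.6).

The gain in expected length arrives very slowly. For $\alpha=0.05$ the two terms of $\log\mathcal L_{z_\alpha}(k)$ balance only at $\log k=24z_\alpha^2\approx65$. Our results are asymptotic and do not quantify the gain at the sample sizes in BGS.

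The upper bound is proved for one signal and known noise variance. The lower bound also applies to procedures designed for several signals, unknown variance or non-Gaussian noise, provided that they remain valid in the models of Section 2.

## 6. Appendix A: Tilted ensembles at the edge

Constants $C,c>0$ may depend on the model, the limiting ratios, $\bar\theta$, $\alpha$ and $\tilde\theta$, but not on $N$, $k$ or $n$. We write $\|\cdot\|_p$ for the $L^p$ norm.

### 6.1. The loop equation

Under $\mathbb P_\circ$ the eigenvalues lie in $\{\sigma>0\}$. Their density is proportional to $\prod_{i<j}|\lambda_i-\lambda_j|\prod_i w(\lambda_i)$, where $w'/w=-(\sigma'+N\tau)/(2\sigma)$. Write $\sigma(x)=\sigma_0+\sigma_1x+\sigma_2x^2$, and set
$$\langle f\rangle=\sum_i f(\lambda_i)-N\!\int\! f\,d\mu,\qquad m_N(\zeta)=\frac1N\sum_i\frac1{\zeta-\lambda_i},\qquad m(\zeta)=\int\frac{\mu(dx)}{\zeta-x},\qquad \Delta=m_N-m .$$

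Let $\rho=(\lambda_+-\lambda_-)/4$, and define $g=g(\zeta)$ by $\zeta=\frac{\lambda_++\lambda_-}2+\rho(g+1/g)$ and $|g|<1$. Then
$$m=\frac{\tau-R}{2\sigma},\qquad R=\varkappa\sqrt{(\zeta-\lambda_+)(\zeta-\lambda_-)}=\varkappa\rho\,(1/g-g),\qquad \sigma m^2-\tau m+\tau'-\sigma_2=0 .$$
Put $\zeta_y=\lambda_++\mathrm iy$. These formulas give, with some $\mathfrak s\asymp1$,
$$
\begin{gathered}
|R(\zeta_y)|\asymp\sqrt{y(1+y)},\qquad 1-|g(\zeta_y)|\asymp|1-g(\zeta_y)|\asymp\min(1,\sqrt y),\\
m(\zeta)=m(\lambda_+)-\mathfrak s\sqrt{\zeta-\lambda_+}+O(|\zeta-\lambda_+|)\quad\text{as }\zeta\to\lambda_+ .
\end{gathered}\tag{6.1}
$$

Define $H_a=-\frac12\langle\log|\zeta_a-\cdot\,|\rangle$ and $H_\infty=0$. A **tilted law** is a probability measure
$$\widetilde{\mathbb P}\propto\exp(s_1H_{a_1}+s_2H_{a_2})\,\mathbb P_\circ,\qquad |s_l|\le2,\quad a_l\in[\eta,\infty].$$
All estimates are uniform over tilted laws.

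Let $e^\Psi$ be the one-particle weight of $\widetilde{\mathbb P}$, and put
$$\mathcal D\psi=\sum_i(\psi'+\Psi'\psi)(\lambda_i)+\sum_{i<j}\frac{\psi(\lambda_i)-\psi(\lambda_j)}{\lambda_i-\lambda_j}.$$
This is the divergence of the vector field $(\psi(\lambda_i))_i$ with respect to $\widetilde{\mathbb P}$. Suppose that $\psi/\sigma$ and $F$ are smooth, with bounded derivatives. Integration by parts gives
$$\widetilde{\mathbb E}[F\,\mathcal D\psi]=-\widetilde{\mathbb E}\sum_i\psi(\lambda_i)\,\partial_iF. \tag{6.2}$$

Take $\psi_\zeta(x)=\sigma(x)/(\zeta-x)$. Its divided difference at $x,x'$ is $\frac{\sigma(\zeta)}{(\zeta-x)(\zeta-x')}-\sigma_2$. Using the quadratic equation for $m$, we obtain
$$\frac2N\mathcal D\psi_\zeta=N\Delta(\sigma\Delta-R)+B_N(\zeta), \tag{6.3}$$
where
$$B_N(\zeta)=K_N(\zeta,\zeta)+\sum_l\frac{s_l}2\big[K_N(\zeta,\zeta_{a_l})+K_N(\zeta,\bar\zeta_{a_l})\big],\qquad K_N(\zeta,\xi)=\frac1N\sum_i\frac{\sigma(\lambda_i)}{(\zeta-\lambda_i)(\xi-\lambda_i)}.$$
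Terms with $a_l=\infty$ are absent. Let $K$ and $B$ be the same expressions with $\mu$ in place of the empirical measure. Partial fractions and $\varkappa=\tau'-2\sigma_2$ give
$$
(K_N-K)(\zeta,\xi)=\frac{(\sigma\Delta)(\zeta)-(\sigma\Delta)(\xi)}{\xi-\zeta},\qquad
K(\zeta,\xi)=\frac{R(\zeta)-R(\xi)}{2(\zeta-\xi)}-\frac\varkappa2=\frac{\varkappa\, g(\zeta)g(\xi)}{1-g(\zeta)g(\xi)}. \tag{6.4}
$$

### 6.2. A local law

**Lemma 6.1.** *Let $\operatorname{Im}\zeta>0$, $d=|\zeta-\lambda_+|\ge\eta/2$ and $A=d/\operatorname{Im}\zeta$. Assume that $d\le1$ or $A\le2$. Under any tilted law and for all $p\ge2$,*
$$\|\Delta(\zeta)\|_p\le\frac{CA^C\sqrt p}{Nd\sqrt{1+d}} .$$

*Proof.* We may take $p$ even. In this proof $\lesssim$ and $\asymp$ hide factors $CA^C$. Let $d_1$ be a large constant.

**Case 1: $d\le d_1$.** Here $|\sigma(\zeta)|\asymp1$, $|R|\lesssim\sqrt d$ and $|\operatorname{Im}m|\asymp\sqrt d$. We have
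$$\sigma\Delta-R=\sigma\,(m_N+m-\tau/\sigma).$$
In all four models $\operatorname{Im}(\tau/\sigma)\ge0$ in the upper half-plane, while $m_N$ and $m$ have negative imaginary parts. Hence $|\sigma\Delta-R|\gtrsim\sqrt d$. Together with $|R|\lesssim\sqrt d$, this gives $|\sigma\Delta-R|\asymp\sqrt d+|\Delta|$.

Put $\nu=Nd^{3/2}$, $W=W(\zeta)=Nd|\Delta|$ and $P=N^2d^2\Delta(\sigma\Delta-R)$. Then
$$|P|\asymp W(\nu+W),\qquad d^2\sum_i\frac{\sigma(\lambda_i)}{|\zeta-\lambda_i|^2}\lesssim Nd^2\Big(1+\frac{|\operatorname{Im}m_N|}{d}\Big)\lesssim\nu+W. \tag{6.5}$$

If $a_l\ge d/2$, then $|\zeta-x|\le3|\zeta_{a_l}-x|$ for real $x$, so (6.5) controls the corresponding terms of $B_N$. If $a_l<d/2$, we use (6.4) and $d/a_l\le\nu^{2/3}$. With $W_*=\sum_{l:\,a_l\le d_1}W(\zeta_{a_l})$, this gives
$$Nd^2|B_N|\lesssim\nu+W+\nu^{2/3}W_* .$$
Since $\partial_iP=Nd^2(2\sigma\Delta-R)(\zeta-\lambda_i)^{-2}$, (6.5) also gives
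$$d^2\sum_i|\psi_\zeta(\lambda_i)\,\partial_iP|\lesssim(\nu+W)^2 .$$

By (6.3), $P=2d^2\mathcal D\psi_\zeta-Nd^2B_N$. Multiply by $\bar P|P|^{p-2}$, and apply (6.2) and Hölder's inequality:
$$\|P\|_p^2\lesssim\|P\|_p\big(\nu+\|W\|_p+\nu^{2/3}\|W_*\|_p\big)+p\,(\nu+\|W\|_p)^2 .$$
Therefore
$$\|W\|_p(\nu+\|W\|_p)\lesssim\|P\|_p\lesssim\sqrt p\,(\nu+\|W\|_p)+\nu^{2/3}\|W_*\|_p .$$
Because $\nu+\|W\|_p\ge\nu^{2/3}\|W\|_p^{1/3}$, we get $\|W\|_p\lesssim\sqrt p+\|W_*\|_p^{3/4}$. Applied at the points $\zeta_{a_l}$, where $A=1$, this yields $\|W_*\|_p\le C\sqrt p$. Hence $\|W\|_p\lesssim\sqrt p$.

**Case 2: $d>d_1$ and $A\le2$.** Now $|\sigma\Delta|\le C$ deterministically. For CCA this uses that both measures live on $[0,1]$. Thus $|\sigma\Delta-R|\asymp d$ if $d_1$ is large.

We also have $\sigma(\lambda_i)\le C|\zeta-\lambda_i|$ and $|g(\zeta)|\le C/d$. Splitting $B_N$ as before gives $|B_N|\le C(1+W_*)/d$. For $P=N\Delta(\sigma\Delta-R)$ we have $N^{-1}\sum_i|\psi_\zeta(\lambda_i)\partial_iP|\le C/d$. The same integration by parts gives $\|P\|_p\le C\sqrt{p/d}$, which is the claim. ∎

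**Corollary 6.2.** *Let $\eta\le\delta\le\delta_0$. If $f$ is holomorphic and $|f|\le1$ on $\{|\zeta-\lambda_+|>\delta/2\}$, then $\|\langle(1-\chi_\delta)f\rangle\|_p\le C\sqrt p$ under any tilted law. In particular, $\|\langle\chi_\delta\rangle\|_p\le C\sqrt p$.*

*Proof.* Put $\tilde\chi(x+\mathrm iy)=\chi(y/\delta)\sum_{l\le L}\chi_\delta^{(l)}(x)(\mathrm iy)^l/l!$. Then $|\bar\partial\tilde\chi|\le C_L\delta^{-1}(|y|/\delta)^L$, and $\bar\partial\tilde\chi$ is supported in $\delta\le|\zeta-\lambda_+|\le3\delta$. The Cauchy–Pompeiu formula for $(1-\tilde\chi)f$ gives
$$\langle(1-\chi_\delta)f\rangle=\frac1\pi\int f\,\bar\partial\tilde\chi\;N\Delta\,dx\,dy .$$
Apply Lemma 6.1, with $L$ larger than the exponent of $A$. ∎

### 6.3. Exponential moments

Let $\mathsf v(y)=\frac14\max\{\log(1/y),0\}$.

**Lemma 6.3.** *Let $a\in[\eta,1]$ satisfy $a\le a_1,a_2$, and let $b\ge a$. There is a number*
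$$h_b=\tfrac12\mathsf v(b)+\sum_ls_l\,\mathsf v(\max(b,a_l))+O(1)$$
*such that, for every random variable $F$ with $|F|\le1$,*
$$\big|\widetilde{\mathbb E}[F(H_b-h_b)]\big|\le\frac C{Na^{3/2}}+\int_b^\infty\frac{|\widetilde{\mathbb E}[F\,\mathcal D\psi_{\zeta_y}]|}{N|R(\zeta_y)|}\,dy .$$
*For $F=1$ the integral vanishes.*

*Proof.* Rewrite (6.3) at $\zeta=\zeta_y$ as
$$N\Delta=\frac BR-\frac{2\,\mathcal D\psi_\zeta}{NR}+\mathcal R_y,\qquad \mathcal R_y=\frac{N\sigma\Delta^2+B_N-B}{R}.$$

For $A\le2$, Lemma 6.1 gives $\|\sigma\Delta\|_2\le C(d^{-1}+d^{1/2})/N$. We insert this in (6.4). When $|\xi-\zeta_y|\le y/4$, we use Cauchy's formula on the circle of radius $y/2$ around $\zeta_y$. For $y\ge a$ we obtain
$$\|B_N-B\|_2\le \frac CN\Big(\frac1{ay}+\frac1{\sqrt y}\Big),\qquad \widetilde{\mathbb E}\,N|\sigma\Delta^2|\le\frac{C(1+y)}{Ny^2}.$$
By (6.1), $\widetilde{\mathbb E}|\mathcal R_y|\le C/(Nay^{3/2})$. The integral of this bound over $y\ge a$ is $C/(Na^{3/2})$.

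Now $H_b=\frac12\operatorname{Re}\int N\Delta\,d\zeta$ along the vertical ray starting at $\zeta_b$. This proves the inequality with $h_b=\frac12\operatorname{Re}\int (B/R)\,d\zeta$. Since $d\zeta/R=-dg/(\varkappa g)$, (6.4) gives
$$h_b=-\tfrac14\log|1-g(\zeta_b)^2|-\tfrac14\sum_ls_l\log\big|(1-g(\zeta_b)g(\zeta_{a_l}))(1-g(\zeta_b)g(\bar\zeta_{a_l}))\big| .$$
By (6.1), each factor in the sum has modulus $\asymp\min(1,\sqrt{\max(b,a_l)})$, and $|1-g(\zeta_b)^2|\asymp\min(1,\sqrt b)$. This gives the formula for $h_b$. The last claim is (6.2). ∎

For $b\in[\eta,\infty]$ define
$$X_b=H_\eta-H_b,\qquad V_b=\mathsf v(\eta)-\mathsf v(b)=\tfrac16\log\big(N\min(b,1)^{3/2}\big),\qquad \widetilde{\mathbb P}_b\propto e^{H_b}\,\mathbb P_\circ .$$

**Proposition 6.4.** *Under both $\mathbb P_\circ$ and $\widetilde{\mathbb P}_b$, uniformly in $b$ and $|s|\le1$,*
$$\log\mathbb E\,e^{sX_b}=\tfrac12(s+s^2)V_b+O(|s|).$$
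*In particular, $(X_b-V_b/2)/\sqrt{V_b}$ converges to $\mathcal N(0,1)$ whenever $V_b\to\infty$.*

*Proof.* The derivative in $s$ of the left side is the mean of $X_b$ under the tilt $sH_\eta+(s_0-s)H_b$, where $s_0=0$ or $1$. By Lemma 6.3 with $a=\eta$, this mean equals $(\frac12+s)V_b+O(1)$. Integrate in $s$. ∎

### 6.4. The top eigenvalues do not see coarse scales

**Proposition 6.5.** *Let $k\to\infty$, $b\le1$ and $Nb^{3/2}/k\to\infty$. Then the total variation distance between the laws of $(\lambda_1,\dots,\lambda_k)$ under $\mathbb P_\circ$ and $\widetilde{\mathbb P}_b$ tends to zero.*

*Proof.* Let $\delta=C(k/N)^{2/3}$, so that $\delta/b\to0$. Let $\Omega$ be the event that $\lambda_1,\dots,\lambda_k$ all lie within $\delta$ of $\lambda_+$. For large $C$, Proposition 2.1 and Corollary 6.2 give $\mathbb P_\circ(\Omega)\to1$.

It suffices to show $\widetilde{\mathbb E}_bF-\mathbb E_\circ F\to0$ uniformly over $F=\varphi(\lambda_1,\dots,\lambda_k)\mathbf 1_\Omega$ with $0\le\varphi\le1$. Indeed, the choice $\varphi=1$ then gives $\widetilde{\mathbb P}_b(\Omega)\to1$.

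Let $\widetilde{\mathbb E}$ refer to the tilt $sH_b$, with $0\le s\le1$. Then $\frac d{ds}\widetilde{\mathbb E}F=\widetilde{\mathbb E}[F(H_b-\widetilde{\mathbb E}H_b)]$. We bound this by Lemma 6.3 with $a=b$.

Split $\psi_{\zeta_y}=\psi+(1-\chi_\delta)\psi_{\zeta_y}$, where $\psi=\chi_\delta\psi_{\zeta_y}$. On $\Omega$ the second vector field does not move $\lambda_1,\dots,\lambda_k$. Integrating by parts in the other variables gives
$$\widetilde{\mathbb E}\big[F\,\mathcal D((1-\chi_\delta)\psi_{\zeta_y})\big]=0 .$$

For a real, compactly supported $\psi$, direct differentiation gives
$$-\sum_i\psi(\lambda_i)\partial_i\mathcal D\psi=-\mathcal D(\psi\psi')+\sum_i(\psi'^2-\Psi''\psi^2)(\lambda_i)+\sum_{i<j}\Big(\frac{\psi(\lambda_i)-\psi(\lambda_j)}{\lambda_i-\lambda_j}\Big)^2 .$$
By (6.2), the left side has mean $\widetilde{\mathbb E}(\mathcal D\psi)^2$, and $\mathcal D(\psi\psi')$ has mean zero. We apply this to the real and imaginary parts of our $\psi$.

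For $y\ge b$ we have $|\psi|\le C/y$ and $|\psi'|\le C/(y\delta)$, and $\psi$ is supported within $2\delta$ of $\lambda_+$. Consequently
$$\Big|\frac{\psi(x)-\psi(x')}{x-x'}\Big|\le\frac{C\delta}{y\,|\zeta_\delta-x|\,|\zeta_\delta-x'|},\qquad |\psi(x)|^2|\Psi''(x)|\le\frac{C\delta^2(N+\delta^{-2})}{y^2|\zeta_\delta-x|^2}.$$
By Lemma 6.1, $\sum_i|\zeta_\delta-\lambda_i|^{-2}=N|\operatorname{Im}m_N(\zeta_\delta)|/\delta$ has $L^2$ norm at most $CN\delta^{-1/2}$. Hence $\|\mathcal D\psi\|_2\le CN\sqrt\delta/y$, and
$$\Big|\frac d{ds}\widetilde{\mathbb E}F\Big|\le\frac C{Nb^{3/2}}+C\int_b^\infty\frac{\sqrt\delta}{y^{3/2}}\,dy\le\frac C{Nb^{3/2}}+C\sqrt{\delta/b}\to0. \qquad ∎$$

## 7. Appendix B: Application to the four models

### 7.1. A common rank-one structure

**Lemma 7.1.** *In each model the $\lambda_i$ are the eigenvalues of a symmetric matrix $J$ with the following properties, where $Q=J_{11}$.*

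1. *Without a signal, $J$ has density proportional to $\det w(J)$. In particular, it is orthogonally invariant.*
2. *The conditional law of $J$ given $Q$ does not depend on $\theta$.*
3. *$\mathbb P_\theta(|Q-q(\theta)|>N^{-1/3})\le CN^{-1/3}$, uniformly in $\theta\in[\theta^\circ,\bar\theta]$.*

*Proof.* Place the signal in the first coordinate. In the Wigner model, $J$ is the observed matrix.

In the covariance and factor models, $J=YY^{\mathsf T}/S$. Rows $2,\dots,N$ of $Y$ are standard Gaussian and independent of the first row. By rotation invariance, the first row affects the law of $J$ only through its squared length $SQ$.

For CCA, pass to canonical coordinates and take $J=O\Pi O^{\mathsf T}$. Here $\Pi$ projects onto the row space of $\mathbf V$, and $O$ is the Gram–Schmidt orthonormalization of the rows of $\mathbf U$. Rows $2,\dots,N$ of $\mathbf U$ are standard Gaussian and independent of everything else. The pair consisting of $\Pi$ and the first row of $O$ is determined by $Q$ up to a rotation. This gives property 2.

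Property 1 is the classical GOE, Wishart or matrix beta density. Property 3 is Chebyshev's inequality. For CCA we apply it to the numerator and the denominator of $Q=|\Pi x|^2/|x|^2$, where $x$ is the first row of $\mathbf U$. ∎

**Lemma 7.2.** *Let $J$ have the null law. Let $Q'$ be independent of $J$ and distributed as $Q$ under strength $\theta$. Then the eigenvalues $\lambda_i'$ of*
$$J+\frac{Q'-Q}{\sigma(Q)}\,\sigma(J)^{1/2}e_1e_1^{\mathsf T}\sigma(J)^{1/2}$$
*have law $\mathbb P_\theta$. In particular, they interlace with the $\lambda_i$ and increase with $Q'$. With $\Gamma(\zeta)=[(\zeta-J)^{-1}]_{11}$,*
$$D(\zeta):=\prod_i\frac{\zeta-\lambda_i'}{\zeta-\lambda_i}=1-\frac{Q'-Q}{\sigma(Q)}\Big[\frac{\sigma(J)}{\zeta-J}\Big]_{11}=1-\frac{Q'-Q}{\sigma(Q)}\big[\sigma(\zeta)\Gamma(\zeta)-\sigma_1-\sigma_2(\zeta+Q)\big]. \tag{7.1}$$

*Proof.* Define a vector $\beta$ and a matrix $\Xi$ by $J=J(Q)$, where
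$$J(q)=\begin{pmatrix}q&\sqrt{\sigma(q)}\,\beta^{\mathsf T}\\ \sqrt{\sigma(q)}\,\beta&\Xi+\sigma_2q\,\beta\beta^{\mathsf T}\end{pmatrix}.$$

We claim that $(\beta,\Xi)$ is independent of $Q$. This is clear for the GOE. In the Wishart and beta cases, $\det J(q)=q\det(\Xi-\beta\beta^{\mathsf T})$. In the Wishart case $\operatorname{tr}J(q)=q+\operatorname{tr}\Xi$, and in the beta case $\det(I-J(q))=(1-q)\det(I-\Xi)$. The positivity constraints factor in the same way, and the Jacobian depends only on $q$. So the density factors, as claimed. By Lemma 7.1, $J(Q')$ has the law of $J$ under strength $\theta$.

Put $h=\beta^{\mathsf T}(\zeta-\Xi)^{-1}\beta$ and $\mathfrak d(q)=\zeta-q-(\sigma_0+(\sigma_1+\sigma_2\zeta)q)h$. Schur's formula gives
$$\det(\zeta-J(q))=\mathfrak d(q)\det(\zeta-\Xi),\qquad \Gamma=(1-\sigma_2Qh)/\mathfrak d(Q).$$
Comparing the coefficients of $h^0$ and $h^1$ shows that
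$$\sigma(Q)\big(1+(\sigma_1+\sigma_2\zeta)h\big)=\mathfrak d(Q)\big[\sigma(\zeta)\Gamma-\sigma_1-\sigma_2(\zeta+Q)\big].$$
Hence $\mathfrak d(Q')/\mathfrak d(Q)$ equals the right side of (7.1). By the matrix determinant lemma, $J(Q')$ and the matrix in the statement have the same characteristic polynomial. ∎

**Lemma 7.3.** *If $\eta\le|\zeta-\lambda_+|\le\min(1,2\operatorname{Im}\zeta)$, then for all $x\ge1$ and $\theta\in[\theta^\circ,\bar\theta]$,*
$$\mathbb P\big(|D(\zeta)-1+\omega(\theta)g(\zeta)|>xN^{-1/3}\big)\le Ce^{-c\sqrt x}+CN^{-1/3}.$$

*Proof.* Given the null eigenvalues, $\Gamma=\sum_i\mathsf e_i^2/(\zeta-\lambda_i)$, where $\mathsf e$ is uniform on the sphere. Write $\mathsf e$ as a normalized Gaussian vector. The standard moment bound for weighted sums of $\chi^2$ variables and Lemma 6.1 give
$$\|\Gamma-m\|_p\le Cp\,\Big\|\Big(\frac{|\operatorname{Im}m_N|}{N\operatorname{Im}\zeta}\Big)^{1/2}\Big\|_p+\|\Delta\|_p\le Cp^2N^{-1/3}.$$
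By Markov's inequality and Lemma 7.1, we may replace $\Gamma,Q,Q'$ in (7.1) by $m,q(\theta^\circ),q(\theta)$ within the stated error. It remains to use two identities read off from Table 1:
$$\sigma m-\sigma_1-\sigma_2(\zeta+q(\theta^\circ))=\varkappa\rho\,g,\qquad \varkappa\rho\,\frac{q(\theta)-q(\theta^\circ)}{\sigma(q(\theta^\circ))}=\omega(\theta). \qquad ∎$$

### 7.2. Lower bounds

**Proposition 7.4.** *Let $\theta$ be critical and $\varepsilon\in(0,1/4)$. Let $b=\infty$, or let $b$ be as in Proposition 6.5. There are events $G$ and a constant $c>0$ such that, for large $N$, we have $\widetilde{\mathbb P}_b(G)\ge1-\varepsilon$ and*
$$\frac{d\mathbb P_\theta}{d\mathbb P_\circ}\ge c\,\frac{e^{H_\eta}}{\mathbb E_\circ e^{H_\eta}}\quad\text{on }G.$$

*Proof.* **Step 1: the event.** For constants $C_1\ge1$ and $C_2\ge10C_1$, put $y=C_2\eta$ and
$$G=\big\{|\lambda_1-\lambda_+|,\ |\lambda_2-\lambda_+|\le C_1\eta\big\}\cap\big\{N\eta|\Delta(\zeta_\eta)|,\ Ny|\Delta(\zeta_y)|\le C_1\big\}.$$
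We can choose $C_1$, independently of $C_2$, so that $G$ has probability at least $1-\varepsilon$ under both $\widetilde{\mathbb P}_b$ and $\mathbb P_\theta$ for large $N$.

For the first part of $G$, use Proposition 2.1 and Corollary 6.2. Transfer them to $\widetilde{\mathbb P}_b$ by Proposition 6.5, and to $\mathbb P_\theta$ by interlacing. For the second part, use Lemma 6.1 and note that interlacing changes $Ny\Delta(\zeta_y)$ by at most $\pi$.

**Step 2: an exact formula.** Let $\Lambda=\operatorname{diag}(\lambda_i)$, and let $\mathsf e$ be uniform on the sphere. Let $F(q)$ be the likelihood ratio of $Q$, multiplied by $\mathbf 1\{|q-q(\theta)|\le N^{-1/3}\}$. By Lemma 7.1, the function $L(\lambda)=\mathbb E_{\mathsf e}F(\mathsf e^{\mathsf T}\Lambda\mathsf e)$ satisfies
$$L\le\frac{d\mathbb P_\theta}{d\mathbb P_\circ},\qquad \mathbb E_\circ[L;G]\ge\mathbb P_\theta(G)-CN^{-1/3}\ge\frac12. \tag{7.2}$$

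Put $E=\lambda_++2y$. The direction of $(E-\Lambda)^{-1/2}\mathsf e$ has the angular Gaussian density $\det(E-\Lambda)^{1/2}(E-x^{\mathsf T}\Lambda x)^{-N/2}$ on the sphere (Tyler, 1987). Hence, on $G$,
$$L(\lambda)=\det(E-\Lambda)^{-1/2}\int F(E-1/r)\,r^{-N/2}\,p_\lambda(r)\,dr, \tag{7.3}$$
where $p_\lambda$ is the density of $\mathsf U=\sum_i\mathsf e_i^2/(E-\lambda_i)$ given $\lambda$.

Table 1 gives $(\lambda_+-q(\theta^c))\,m(\lambda_+)=1$. For CCA, put $N/S=\sin^2\phi$ and $M/S=\sin^2\phi'$. Then $\lambda_+=\sin^2(\phi+\phi')$, and both $\lambda_+-q(\theta^c)$ and $1/m(\lambda_+)$ equal $\sqrt{\sigma(\lambda_+)}\tan\phi$.

So for large $N$ the integral in (7.3) involves only $|r-m(\lambda_+)|\le CN^{-1/3}$, with $C$ independent of $C_2$.

**Step 3: for these $r$ and large $C_2$, we have $p_\lambda(r)\asymp N^{1/3}$ on $G$.** For $x=\lambda_+-\lambda_i\ge-y/10$,
$$\frac1{x+2y}=\frac x{x^2+y^2}+\Big(\frac12-\frac{5x}{2(x+2y)}\Big)\frac y{x^2+y^2},$$
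and the bracket lies in $[-2,3/4]$. Thus
$$\operatorname{Re}m_N(\zeta_y)-2|\operatorname{Im}m_N(\zeta_y)|\le m_N(E)\le\operatorname{Re}m_N(\zeta_y)+\tfrac34|\operatorname{Im}m_N(\zeta_y)| .$$
By (6.1) and the definition of $G$, for large $C_2$,
$$m(\lambda_+)-m_N(E)\asymp\sqrt{C_2}\,N^{-1/3},\qquad \frac1{N^2}\sum_i\frac1{(E-\lambda_i)^2}\le\frac{C|\operatorname{Im}m_N(\zeta_y)|}{Ny}\le CN^{-2/3},$$
with constants independent of $C_2$.

Write $\mathsf U=\varrho\,\mathsf U_1+(1-\varrho)\mathsf U_2$, where $\varrho=\mathsf e_1^2+\mathsf e_2^2$. Here $\mathsf U_1$ and $\mathsf U_2$ are the weighted averages of $1/(E-\lambda_i)$ over $i\le2$ and $i\ge3$. The three variables are independent, and $\varrho\sim\mathrm{Beta}(1,N/2-1)$.

The variable $\mathsf U_2$ has mean $m_N(E)+O(N^{-1/3})$ and variance $O(N^{-2/3})$. Fix $C_2$ large, and allow later constants to depend on it. Chebyshev's inequality gives $0<r-\mathsf U_2\le CN^{-1/3}$ with probability at least $1/2$. Also $\mathsf U_1\asymp N^{2/3}$. Therefore
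$$p_\lambda(r)=\mathbb E_{\mathsf e}\Big[\mathbf 1\{\mathsf U_2<r\}\,\frac{N/2-1}{\mathsf U_1-\mathsf U_2}\Big(1-\frac{r-\mathsf U_2}{\mathsf U_1-\mathsf U_2}\Big)^{N/2-2}\Big]\asymp N^{1/3}.$$

**Step 4: normalization.** For $x\le\lambda_++C_1\eta$, Taylor's formula gives
$$\log(E-x)=\log|\zeta_\eta-x|+\operatorname{Re}\frac{E-\zeta_\eta}{\zeta_\eta-x}+O\Big(\frac{\eta^2}{|\zeta_\eta-x|^2}\Big).$$
Sum this over the eigenvalues and use $N\eta|\Delta(\zeta_\eta)|\le C_1$. On $G$, the quantity $\log\det(E-\Lambda)+2H_\eta$ equals a deterministic number up to $O(1)$.

With (7.3) and Step 3, this gives $L\asymp c_Ne^{H_\eta}$ on $G$ for some deterministic $c_N$. By (7.2), $c_N\ge c/\mathbb E_\circ e^{H_\eta}$. ∎

*Proof of the lower bound in Theorem 4.3.* Let $\varphi(\lambda_1,\dots,\lambda_k)$ be the acceptance probability of a test with $\liminf\mathbb E_\circ\varphi\ge1-\alpha$. Take $b=(k\log k/N)^{2/3}$ if this is at most $1$, and $b=\infty$ otherwise. In both cases $V_b=\frac16\log k+O(\log\log k)$. By Proposition 6.5, $\liminf\widetilde{\mathbb E}_b\varphi\ge1-\alpha$.

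Let $\Phi$ be the standard normal distribution function. Fix $z<z_\alpha$ and a small $\varepsilon<1-\alpha-\Phi(z)$. Propositions 7.4 and 6.4 give
$$\mathbb E_\theta\varphi\ge c\,\frac{\widetilde{\mathbb E}_b[\varphi e^{X_b};G]}{\widetilde{\mathbb E}_be^{X_b}}\ge c\,e^{-V_b/2+z\sqrt{V_b}}\;\widetilde{\mathbb E}_b\big[\varphi;\,G,\ X_b\ge V_b/2+z\sqrt{V_b}\big].$$
The last expectation is at least $1-\alpha-\varepsilon-\Phi(z)-o(1)$, which is bounded away from zero. Since $z<z_\alpha$ is arbitrary, the bound follows. ∎

*Proof of Theorem 4.1(a).* We first show that, for small $\kappa$,
$$\|\mathbb P_t-\mathbb P_\circ\|_{TV}\le C\sqrt\kappa\qquad\text{for all }t\in[\theta^\circ,\theta^\circ+\kappa]. \tag{7.4}$$
Draw the directions uniformly, with identity marginal covariances for CCA. This does not change the law of the eigenvalues. Let $r_1,r_2$ be the inner products between two independent draws of the first and second direction. In the four models, the null second moment of the likelihood ratio of the data is
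$$\mathbb E\,e^{Nt^2r_1^2/2},\qquad \mathbb E\,(1-(t-1)^2r_1^2)^{-S/2},\qquad \mathbb E\,e^{tSr_1r_2},\qquad \mathbb E\,(1-tr_1r_2)^{-S}.$$
Each is at most $\mathbb E\,e^{C\kappa N(r_1^2+r_2^2)}\le1+C'\kappa$. This proves (7.4).

Now define
$$\varphi=\kappa^{-1}\,\mathbb E\big[\,|\mathcal I\cap[\theta^\circ,\theta^\circ+\kappa]|\ \big|\ \lambda_1,\dots,\lambda_k\big]\in[0,1].$$
By Fubini's theorem, Fatou's lemma and (7.4), $\liminf\mathbb E_\circ\varphi\ge1-\alpha-C\sqrt\kappa$. Also $\mathbb E_\theta|\mathcal I|\ge\kappa\,\mathbb E_\theta\varphi$. Apply the testing bound at level $\alpha+C\sqrt\kappa$, with $\kappa$ so small that $z<z_{\alpha+C\sqrt\kappa}$. ∎

*Proof of Corollary 4.2.* (a) Suppose that the expected length tends to zero along a subsequence. Along it, choose $k_N\to\infty$ so slowly that $\mathbb E_\theta|\mathcal I|\le1/k_N$. This contradicts Theorem 4.1(a).

(b) Apply $\mathcal I$ after independent Haar rotations of the data. We conjugate the Wigner matrix, and multiply $Y$ on both sides. Given the eigenvalues, the law of the rotated data is free of all parameters. We thus obtain a valid randomized set based on $\lambda_1,\dots,\lambda_N$, whose expected length is the stated average. Apply Theorem 4.1(a) with $k=N$. ∎

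### 7.3. Upper bounds

Write $V=V_{b_n}=\frac16\log n+O(\log\log n)$ and $X=X_{b_n}=\langle f_n\rangle$.

**Proposition 7.5.** *Uniformly in $N\ge n$, we have $t_n\le V/2+(z_\alpha+o(1))\sqrt V$ as $n\to\infty$. If $\theta$ is critical and $z>z_\alpha$, then $\mathbb P_\theta(\mathcal A_n)\le C_z\mathcal L_z(n)$ for $n_0\le n\le N$.*

*Proof.* **Truncation.** We claim that under any strength, outside an event of probability $C/n$,
$$\lambda_1\le\lambda_++b_n\quad\Longrightarrow\quad|T_n-X|\le1. \tag{7.5}$$
By Corollary 6.2 and interlacing, outside such an event at most $n$ eigenvalues lie within $2\delta_n$ of $\lambda_+$. If in addition $\lambda_1\le\lambda_++b_n$, then $X-T_n=\langle(1-\chi_{\delta_n})f_n\rangle$.

The function $f_n$ extends holomorphically to $|\zeta-\lambda_+|>\delta_n/2$, where $|f_n|\le C/\log^2n$. By Corollary 6.2, under $\mathbb P_\circ$ the last statistic exceeds $1/2$ in modulus with probability at most $C/n$. Interlacing changes it by at most the total variation of $(1-\chi_{\delta_n})f_n$, which is $O(1/\log^2n)$. This proves (7.5).

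In the coupling of Lemma 7.2, the values of $X$ with and without the signal satisfy
$$X'=X+\tfrac12\log\big|D(\zeta_{b_n})/D(\zeta_\eta)\big|. \tag{7.6}$$

**Level.** Let $1-\omega(t)\ge(n/N)^{1/3}$. By (6.1), $|1-\omega(t)g(\zeta_y)|\asymp1-\omega(t)$ for $y=\eta$ and $y=b_n$. Lemma 7.3 with $x=cn^{1/3}$ gives $|X'-X|\le C$ with probability tending to one.

By Lemma 7.1, the value of $Q'$ for strength $t$ is below that for strength $\theta^c$ with probability tending to one. Since $b_n/\eta\to\infty$, monotonicity and Proposition 2.1 give $\mathbb P_t(\lambda_1\le\lambda_++b_n)\to1$.

Together with (7.5) and Proposition 6.4, this shows that
$$\mathbb P_t\big(\lambda_1\le\lambda_++b_n,\ T_n\le V/2+z\sqrt V\big)\to\Phi(z)$$
uniformly in $t$ and $N$. The bound on $t_n$ follows.

**Power.** Let $\theta$ be critical. Apply Lemma 7.3 with $x=\log^3n$. Outside an event of probability $Cn^{-1/3}$,
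$$|D(\zeta_\eta)|\le CN^{-1/3}\log^3n,\qquad |D(\zeta_{b_n})|\ge c\sqrt{b_n}.$$
Since $\frac12\log(N^{1/3}\sqrt{b_n})=V$, (7.6) gives $X'\ge X+V-C\log\log n$. Proposition 6.4 with $s=-1$ gives $\mathbb E_\circ e^{-X}\le C$. By (7.5) and Markov's inequality,
$$\mathbb P_\theta(\mathcal A_n)\le\mathbb P_\circ\big(X\le t_n-V+C\log\log n\big)+Cn^{-1/3}\le Ce^{t_n-V}\log^Cn+Cn^{-1/3}.$$
Insert the bound on $t_n$. ∎

The test that accepts on $\mathcal A_k$ has level $\alpha$ for $\mathbb P_\circ$. This completes the proof of Theorem 4.3.

*Proof of Theorem 4.1(b).* **The lower endpoint.** Let $k'$ be the largest power of two not exceeding $k$. If $n(t)=n<k'$, then $1-\omega(t)<(2n/N)^{1/3}$. Hence, summing over powers of two,
$$(\theta^c-\inf\widehat{\mathcal I}_k)_+\le CN^{-1/3}+C\sum_{n_0\le n<k'}(n/N)^{1/3}\mathbf 1_{\mathcal A_n}+C\mathbf 1_{\mathcal A_{k'}} .$$
The numbers $n^{1/3}\mathcal L_z(n)$ eventually grow geometrically along powers of two, and $N\ge k$. So Proposition 7.5 bounds the mean of the right side by $C_z\mathcal L_z(k)$.

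Moreover, $\sum_{n\ge n_1}\mathbb P_\theta(\mathcal A_n)\le Cn_1^{-1/13}$ over powers of two. Since $k'\to\infty$, the variable $N^{1/3}(\theta^c-\inf\widehat{\mathcal I}_k)_+$ is tight.

**The upper endpoint.** Let $\omega(t)=1+\epsilon$ with $\epsilon\ge C_3N^{-1/3}$. Put $y=c_3\epsilon^2$ and $E=\lambda_++y$. Choose $c_3$ small and then $C_3$ large. By Lemmas 7.1 and 7.3, for large $N$, with probability greater than $1-\alpha/2$,
$$Q'>Q,\qquad \operatorname{Re}D(E+\mathrm iy)\le-\epsilon/2 .$$
On this event $\lambda_1'\ge E$. Otherwise all $\lambda_i$ and $\lambda_i'$ would lie below $E$, and (7.1) would give $0<D(E)\le\operatorname{Re}D(E+\mathrm iy)$.

Thus $t$ can be accepted only if $\lambda_1\ge\lambda_++c_3\epsilon^2$. It follows that
$$(\sup\widehat{\mathcal I}_k-\theta^c)_+\le CN^{-1/3}+C\sqrt{(\lambda_1-\lambda_+)_+}. \tag{7.7}$$
By Proposition 2.1, this is $O(N^{-1/3})$ in probability.

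To bound its mean we use Gaussian concentration. The variable $\lambda_1$ in the Wigner model, and $\sqrt{\lambda_1}$ in the covariance and factor models, is a $CN^{-1/2}$-Lipschitz function of standard Gaussians. For CCA, $\sqrt{\lambda_1}$ is the norm of the product of the two row-space projections. It is $CN^{-1/2}$-Lipschitz on the set where all singular values of $\mathbf U$ and $\mathbf V$, in canonical coordinates, exceed $c\sqrt N$. That set has probability at least $1-e^{-cN}$.

The median of $\lambda_1$ is $\lambda_++O(\eta)$, so $\mathbb P_\theta(\lambda_1>\lambda_++N^{-1/3})\le Ce^{-cN^{1/3}}$. Since the parameter range is bounded, the left side of (7.7) has mean at most $CN^{-1/6}=o(\mathcal L_z(k))$.

Adding the two endpoints gives $\mathbb E_\theta|\widehat{\mathcal I}_k|\le C_z\mathcal L_z(k)$ for every $z>z_\alpha$. The constant is absorbed by increasing $z$ slightly. ∎

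**Remark 7.6.** For a fixed supercritical strength, the argument for the upper endpoint gives $\lambda_1\ge\lambda_++c$ with probability tending to one. Since $\max_nb_n\to0$, no $\mathcal A_n$ then occurs. By monotonicity and Proposition 2.1, the BGS rule also rejects every $t$ to which we apply an $\mathcal A_n$. The two procedures therefore accept the same values.

## References

- Bourgade, P., Mody, K., Pain, M. (2022). Optimal local law and central limit theorem for β-ensembles. *Comm. Math. Phys.* 390.
- Bykhovskaya, A., Gorin, V., Sodin, S. (2025). How weak are weak factors? Uniform inference for signal strength in signal plus noise models. arXiv:2507.18554.
- Collins-Woodfin, E., Le, H. G. (2025). Free energy fluctuations of the bipartite spherical SK model at critical temperature. *Ann. Henri Poincaré* 26.
- Dharmawansa, P., Johnstone, I. M., Onatski, A. (2014). Local asymptotic normality of the spectrum of high-dimensional spiked F-ratios. arXiv:1411.3875.
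- Dobriban, E. (2017). Sharp detection in PCA under correlations: all eigenvalues matter. *Ann. Statist.* 45.
- Dumitriu, I., Edelman, A. (2002). Matrix models for beta ensembles. *J. Math. Phys.* 43.
- Gaudreau Lamarre, P. Y. (2025). Recovering parameters from edge fluctuations: beta-ensembles and critically-spiked models. arXiv:2503.14414.
- Johansson, K. (1998). On fluctuations of eigenvalues of random Hermitian matrices. *Duke Math. J.* 91.
- Johnstone, I. M. (2001). On the distribution of the largest eigenvalue in principal components analysis. *Ann. Statist.* 29.
- Johnstone, I. M. (2008). Multivariate analysis and Jacobi ensembles: largest eigenvalue, Tracy–Widom limits and rates of convergence. *Ann. Statist.* 36.
- Johnstone, I. M., Klochkov, Y., Onatski, A., Pavlyshyn, D. (2021). Spin glass to paramagnetic transition in spherical Sherrington–Kirkpatrick model with ferromagnetic interaction. arXiv:2104.07629.
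- Johnstone, I. M., Onatski, A. (2020). Testing in high-dimensional spiked models. *Ann. Statist.* 48.
- Killip, R., Nenciu, I. (2004). Matrix models for circular ensembles. *Int. Math. Res. Not.*
- Lambert, G., Ledoux, M., Webb, C. (2019). Quantitative normal approximation of linear statistics of β-ensembles. *Ann. Probab.* 47.
- Landon, B. (2022). Free energy fluctuations of the two-spin spherical SK model at critical temperature. *J. Math. Phys.* 63.
- Onatski, A., Moreira, M. J., Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* 41.
- Pratt, J. W. (1961). Length of confidence intervals. *J. Amer. Statist. Assoc.* 56.
- Tracy, C. A., Widom, H. (1996). On orthogonal and symplectic matrix ensembles. *Comm. Math. Phys.* 177.
- Tyler, D. E. (1987). Statistical analysis for the angular central Gaussian distribution on the sphere. *Biometrika* 74.
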